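\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[algo2e,noend]{algorithm2e}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Decide}{\textsc{Decide}}
\newcommand{\Build}{\textsc{Build}}
\newcommand{\eps}{\varepsilon}

\title{Quantum Minimal Proof Search:\\ A Near-Quadratic Speedup for Small Proofs with Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Algorithms such as AO* and Minimal Proof Search find a cheapest proof in an And/Or tree by exploring until every cheaper proof is ruled out.
This exploration can be exponentially larger than the proof.

We give a quantum algorithm for trees of unknown shape with additive positive integer costs and an admissible heuristic.
Let $K$ be the minimal cost, and let $T$ be the size of the smallest exploration tree in which every unfinished proof is estimated above $K$.
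Knowing neither, the algorithm finds a minimal proof with $(2K)^{O(1/\eps)}T^{1/2+\eps}$ queries, for every $\eps\in(0,1]$.
This is $T^{1/2+o(1)}$ whenever $K=T^{o(1)}$.
The number of qubits, and of gates per query in this bound, is polynomial in $K$, $\log T$ and the size of a node record.

For bounded branching, and with no heuristic or a strictly consistent one, the bound is nearly optimal on each instance.
Every randomized black-box solver needs $\Omega(T/K^2)$ queries and every quantum one needs $\Omega(\sqrt T/K)$.
The algorithm applies to minimal proofs and disproofs for modal logic K, and to smallest winning strategy trees.
\end{abstract}

\section{Introduction}

Solving a game, checking a modal formula, and reducing a problem to subproblems are all searches for a proof in an And/Or tree.
Small proofs are the easiest to store, check and understand, and algorithms such as AO*~\cite{Pearl} and Proof Number Search~\cite{Allis} are guided by estimates of proof cost.
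Saffidine's Minimal Proof Search (MPS)~\cite{Saffidine} returns a cheapest proof or disproof for Multi-agent Modal Logic K (MMLK).
That work also asks how little exploration suffices for this task.
Its optimality argument rests on the observation that a purely exploratory algorithm cannot stop until the tree it has explored excludes all cheaper proofs.

In this article, we show that a quantum algorithm needs only about the square root of this exploration when costs are additive and the proof is small.
Suppose that nodes have positive integer prices and that the heuristic is admissible.
Let $K$ be the minimal cost of a proof.
Let $T$ be the size of the smallest exploration tree in which every unfinished proof is estimated above $K$.
Our algorithm, Quantum Minimal Proof Search (QMPS), finds a minimal proof with
\[
(2K)^{O(1/\eps)}\;T^{1/2+\eps}
\]
queries, simultaneously for all $\eps\in(0,1]$ (Theorem~\ref{thm:main}).
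It is efficient in gates and qubits, and it uses no quantum random access memory.

The parameter $T$ is the size of the search after the \emph{best possible} pruning, which no algorithm is told in advance.
With bounded branching and a strictly consistent heuristic, which includes blind search, every classical black-box solver needs $\Omega(T/K^2)$ queries on the instance at hand, and every quantum one needs $\Omega(\sqrt T/K)$ (Theorem~\ref{thm:optimal}).
On such instances with $K=T^{o(1)}$, QMPS is thus nearly quadratically faster than all classical solvers and nearly as fast as any quantum solver.
The condition $K=T^{o(1)}$ describes narrow proofs hidden among many alternatives, such as forcing sequences in games.
Our bound gives no gain when the proof is about as large as the search.

Quadratic speedups were known for two neighbouring kinds of trees.
The first kind has only Or nodes.
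Montanaro treated backtracking and branch-and-bound~\cite{MontanaroBT,MontanaroBB}.
Ambainis and Kokainis~\cite{AK} and Chakrabarti et al.~\cite{CMYP} obtained speedups relative to the nodes that a given classical strategy visits.
The second kind has two players but no sums.
A Boolean And/Or tree with $N$ nodes can be evaluated in time $N^{1/2+o(1)}$~\cite{FGG,ACRSZ}.
This remains true for min-max trees~\cite{CGY}, and for Boolean trees of unknown shape and depth $N^{o(1)}$~\cite{AK}.
Here $N$ is the size of the whole tree.

The closest work with additive costs is the recent preprint~\cite{Static}.
It gives quadratic speedups for \emph{static} And/Or search, with bounds parameterised by the depth of a decomposition of the problem.
It also points out why the Boolean results do not apply: a threshold on a sum does not determine thresholds on the summands.
Our trees are unknown, irregular and possibly infinite, and our bound refers to the optimally pruned search.
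In exchange, it depends polynomially on the numerical value of $K$.
To our knowledge, no speedup relative to the pruned search was known for trees that combine minima and sums.

The algorithm turns the claim ``there is a proof of cost at most $\theta$'' into a game.
At an And node, all children but one are estimated recursively, and the game continues in the remaining child.
The estimated children are cheaper than $\theta$ by a constant factor, so the recursion has depth $O(\log K)$.
At that depth, losing a logarithmic factor per level would already be superpolynomial in $K$.
Three devices avoid such losses.
First, coarse estimates recurse only on coarse estimates, so a binary search costs little more than its last step.
Second, the player who denies the claim sets the effort spent on recursive calls, under a rule that keeps the opponent's strategy small.
Third, the error allowed in a call depends only on the ratio of its duration to that of its caller.

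The quantum walk that evaluates the game is assembled from known ideas.
These are walks on weighted trees~\cite{Belovs}, the effective spectral gap argument~\cite{LMRSS}, strategies as witnesses~\cite{ZKH,JK}, and the unrolling of a subroutine into a path~\cite{JZ,Jeffery}.
The composition theorem of~\cite{Jeffery} asks for errors that are small in terms of the total running time, which would be too expensive here.
A different way to avoid the cost of error reduction is given in~\cite{BJY}.
Recursion over geometric scales of tree size appears in~\cite{AK}, and recursive calls that are only required to succeed on small certificates appear in Parys's algorithm for parity games~\cite{Parys}.

Section~\ref{sec:definitions} defines the problem and the parameter $T$.
Section~\ref{sec:qmps} presents the walk, the game and the search built on them.
Section~\ref{sec:properties} establishes correctness, running time and near-optimality.
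We close with the limits of the result.

\section{Definitions}
\label{sec:definitions}

We work with priced And/Or trees and explain how model checking problems give rise to them.
All logarithms are in base two.

\subsection{And/Or Trees}

\begin{definition}
An \emph{And/Or tree} is a rooted, finitely branching, possibly infinite tree.
Each node $v$ has a \emph{record} of at most $w$ bits.
The record gives its type (And or Or), its number of children, a positive integer \emph{price} $c(v)$, and a positive integer \emph{heuristic value} $h(v)$.

A \emph{proof} at $v$ is a finite subtree rooted at $v$ that contains all children of each of its And nodes and exactly one child of each of its Or nodes.
Its \emph{cost} is the sum of its prices.
\end{definition}

An And leaf is thus true and an Or leaf is false.
Let $V(v)$ be the least cost of a proof at $v$, or $\infty$ if there is none, and let $K$ be the value of $V$ at the root.
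For a function $f$ on the children $u$ of $v$, put
\[
[f]_v=\begin{cases}c(v)+\sum_u f(u)&\text{if $v$ is an And node,}\\ c(v)+\min_u f(u)&\text{if $v$ is an Or node,}\end{cases}
\]
with $\min\emptyset=\infty$.
Then $V(v)=[V]_v$.

We always assume that $h$ is \emph{admissible}, that is, $h\le V$.
It is \emph{consistent} if $h(v)\le[h]_v$ for all $v$, which implies admissibility.
It is \emph{strictly consistent} if, in addition, the inequality is strict whenever $v$ has a child.
Blind search corresponds to $h=1$, which is strictly consistent.

\subsection{The Model Checking Problem}
\label{sec:mc}

MMLK formulas are built from atoms with $\neg$, $\wedge$, and one operator $\Box_a$ for each agent $a$.
They are interpreted in a game whose states are labelled with atoms, and $\Box_a\phi$ holds in a state $q$ if $\phi$ holds after every move of $a$ from $q$.

Consider nodes $(q,\phi,+)$ and $(q,\phi,-)$, which claim that $\phi$ holds or fails in $q$.
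A negation flips the sign and creates no node.
An atom gives an And leaf if the claim is true and an Or leaf otherwise.
A conjunction or a box gives an And node under the sign $+$ and an Or node under the sign $-$.
Its children correspond to the two conjuncts or to the available moves, and they keep the sign.

Up to the omitted negations, the proofs at $(q,\phi,+)$ and at $(q,\phi,-)$ are the proofs and disproofs of~\cite{Saffidine}.
Pricing atoms, conjunctions and boxes gives additive cost functions in that framework.
With unit prices, $K$ is the number of nodes of a smallest proof.

\subsection{Exploration Trees}

\begin{definition}
An \emph{exploration tree} $C$ at $v$ is a finite subtree rooted at $v$ in which each node is marked as a \emph{tip} or as \emph{expanded}.
A tip has no child in $C$, and an expanded node has all its children in $C$.
We put $y_C(u)=h(u)$ at tips and $y_C(u)=[y_C]_u$ at expanded nodes.

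A \emph{partial proof} in $C$ is a subtree rooted at $v$ that contains all children of each of its expanded And nodes and exactly one child of each of its expanded Or nodes.
It is \emph{open} if it contains a tip.
Its \emph{estimate} is the sum of $c$ over its expanded nodes and of $h$ over its tips.
\end{definition}

The value $y_C(v)$ plays the role of the minimal proof number of MPS.
By induction, it is the least estimate of a partial proof in $C$, and $y_C\le V$.
A partial proof that is not open is a proof.

\begin{definition}
Suppose $K<\infty$.
We write $T$ for the least number of nodes of an exploration tree at the root in which all open partial proofs have estimate greater than $K$.
We define $T_0$ in the same way with ``at least $K$''.
\end{definition}

Both numbers are finite, as one sees by expanding all nodes of depth at most $K$.
They differ only through ties, like the possibly and surely expanded nodes of A*~\cite{DP}.

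\subsection{Queries}

The \emph{address} of a node is the sequence of child indices that leads to it.
A \emph{query} is the unitary $\ket{v}\ket{z}\mapsto\ket{v}\ket{z\oplus\mathrm{record}(v)}$, where a dummy record is returned if $v$ is not the address of a node.
A classical query reads one record.
The addresses that we use have length $O(K)$, so in a game a query amounts to replaying $O(K)$ moves reversibly.

\section{Quantum Minimal Proof Search}
\label{sec:qmps}

We first show how to evaluate a game whose rules call quantum subroutines.
We then define the game that tests a cost threshold, and the search that uses these tests.

\subsection{Games with Calls}
\label{sec:walk}

\begin{definition}
A \emph{game with calls} is a finite rooted tree of \emph{positions}.
Each position is a move of Prover, a move of Refuter, or a \emph{call}.
A player who must move and has no option loses.

A call $x$ has a register and a sequence $U_1,\dots,U_{d(x)}$ of unitaries on it, called \emph{steps}.
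It has one child $xz$ for each basis state $z$ of the register, and we put $\psi_x=U_{d(x)}\cdots U_1\ket0$.
The number $d(x)\ge1$ is its \emph{duration}.
Moves have duration $1$.
Every position has a \emph{weight} $e(x)>0$.
\end{definition}

Let $\gamma(x)$ be the product of the amplitudes $\langle z|\psi_{x'}\rangle$ over all call edges from $x'$ to $x'z$ on the path to $x$.
Let $p(x)=|\gamma(x)|^2$.

\begin{definition}
A \emph{strategy} for a player is a subtree $S$ containing the root.
It contains exactly one child of each move of that player in $S$, all children of each move of the opponent in $S$, and some children of each call in $S$.
It is \emph{$\tau$-accurate} if every call $x\in S$ satisfies
\[
\sum_{z:\,xz\notin S}|\langle z|\psi_x\rangle|^2\le\Big(\frac{d(x)}{12\tau}\Big)^2 .
\]
\end{definition}

In particular, a strategy contains no position at which its owner loses.

The walk acts on an orthogonal sum of \emph{cells}, arranged in a tree.
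There is a one-dimensional cell for each position, and one more, $\ket\bot$, above the root.
Between a call $x$ of duration $d$ and its children, we insert a chain of cells $(x,0),\dots,(x,2d)$, each a copy of the register of $x$.
We set $U_i=I$ for $d<i\le2d$.
The idle second half of the chain will absorb the errors of the call.

A \emph{joint} consists of a cell and the cells directly below it.
Table~\ref{tab:joints} gives two linear conditions for each joint, on a vector with component $f$ in the upper cell and $f'$ in the lower cells.
In each row, $(f,f')$ satisfies the dual condition exactly when $(f,-f')$ is orthogonal to all solutions of the primal condition.

\begin{table}
\centering
\caption{Conditions at the joints. Empty sums are zero.}
\label{tab:joints}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Upper cell & Lower cells & Primal & Dual\\
\midrule
$\bot$ & root & $f'=f$ & $f'=f$\\
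Prover move & children & $f=\sum_j f'_j$ & $f'_j=f$ for all $j$\\
Refuter move & children & $f'_j=f$ for all $j$ & $f=\sum_j f'_j$\\
call $x$ & $(x,0)$ & $f'=f\ket0$ & $f=\langle0|f'\rangle$\\
$(x,i-1)$ & $(x,i)$ & $f'=U_if$ & $f'=U_if$\\
$(x,2d)$ & children $xz$ & $f'_z=\langle z|f\rangle$ & $f'_z=\langle z|f\rangle$\\
\bottomrule
\end{tabular}
\end{table}

Let $D$ be the operator that fixes $\ket\bot$ and multiplies the cell of each position $x$, together with its chain, by $\sqrt{e(x)/d(x)}$.
The \emph{space} of a joint is the image under $D$ of its primal solutions.
A joint is even or odd according to the depth of its upper cell, where $\bot$ has depth $0$.
The even joints partition the cells, and so do the odd joints together with $\{\bot\}$.
Let $\Pi_0$ project onto the sum of the spaces of the even joints.
Let $\Pi_1$ project onto the sum of the spaces of the odd joints and the line through $\ket\bot$.
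For a real $\tau\ge20$, put
\[
W=(2\Pi_1-I)(2\Pi_0-I),\qquad \xi=\frac1{\lceil\tau\rceil}\sum_{i=0}^{\lceil\tau\rceil-1}W^i\ket\bot .
\]

\begin{proposition}
\label{prop:walk}
\begin{enumerate}
\item If Prover has a $\tau$-accurate strategy $S$ with $\sum_{x\in S}p(x)e(x)\le2$, then $\|\xi\|\ge1/4$.
\item If Refuter has a $\tau$-accurate strategy $S$ with $\sum_{x\in S}p(x)d(x)^2/e(x)\le\tau^2/400$, then $\|\xi\|\le1/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases we associate a vector $f$ with $S$.
It equals $1$ at $\bot$ and $\gamma(x)$ at each $x\in S$.
For a call $x\in S$ of duration $d$, let $\chi_x$ be the component of $\psi_x$ on the omitted outcomes.
For $0\le i\le d$, set
\[
f_{(x,i)}=\gamma(x)\,U_i\cdots U_1\ket0,\qquad f_{(x,d+i)}=\gamma(x)\Big(\psi_x-\frac id\,\chi_x\Big).
\]
All other components are zero.

A strategy of Prover satisfies the primal conditions in this way, and a strategy of Refuter satisfies the dual conditions.
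The only exceptions are the $d$ idle joints of each call in $S$.
At each of these, the two components differ by a vector of squared norm
\begin{equation}
\label{eq:fade}
p(x)\|\chi_x\|^2/d^2\le p(x)/(12\tau)^2 .
\end{equation}
A position and its chain occupy at most $4d(x)$ cells, and $f$ has squared norm at most $p(x)$ in each.

In the first case, let $\alpha=Df$.
Then $\langle\alpha|\bot\rangle=1$ and $\|\alpha\|^2\le1+4\sum_S pe\le9$.
By~\eqref{eq:fade}, for $j=0,1$,
\[
\|(I-\Pi_j)\alpha\|^2\le\sum_S\frac{pe}{(12\tau)^2}\le\frac2{(12\tau)^2}.
\]
Hence $\|W\alpha-\alpha\|\le\sqrt2/(3\tau)$ and $\|W^{-i}\alpha-\alpha\|\le i\sqrt2/(3\tau)$.
The mean of $i$ in the definition of $\xi$ is at most $\tau/2$.
It follows that $|\langle\alpha|\xi\rangle|\ge1-\sqrt2/6>3/4$, so $\|\xi\|\ge1/4$.

In the second case, let $\beta$ be $D^{-1}f$ with the sign reversed in all cells of odd depth.
Then $\|\beta\|^2\le1+4\sum_S pd^2/e\le5\tau^2/400$.
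Wherever the dual condition holds, $\beta$ is orthogonal to the space of the joint.
By~\eqref{eq:fade}, both $\|\Pi_0\beta\|^2$ and $\|\Pi_1\beta-\ket\bot\|^2$ are at most
\[
\sum_S\frac{pd^2/e}{(12\tau)^2}\le\frac1{240^2}.
\]
Since $\frac12(I-W)\beta=\Pi_1\beta-(2\Pi_1-I)\Pi_0\beta$, the vector $\frac12(I-W)\beta$ is within $1/120$ of $\ket\bot$.
The sum of its images under the $W^i$ telescopes, and so
\[
\|\xi\|\le\frac{\|\beta\|}\tau+\frac1{120}\le\frac{\sqrt5}{20}+\frac1{120}<\frac18 .
\]
\qed
\end{proof}

To use the proposition, prepare a counter uniformly over $0\le i<\lceil\tau\rceil$, apply $W^i$ to $\ket\bot$, undo the preparation, and accept if the counter is zero.
This circuit accepts with probability $\|\xi\|^2$.
It has $O(\tau)$ steps, where a controlled application of $W$ counts as one step.

We separate the probabilities $1/16$ and $1/64$ by the method of Marriott and Watrous~\cite{MW}.
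It reaches error $2^{-r}$ with $O(r)$ runs of the circuit and its inverse on the same register, and $O(r)$ additional qubits.
We call the resulting unitary procedure the \emph{evaluation} of the game with time $\tau$ and confidence $r$.
Its verdict is one of its qubits.
Its duration lies between $\tau$ and $Lr\tau$, for an absolute integer constant $L$.

\subsection{The Threshold Game}

Fix a power of four $B\ge4$, and put
\[
\lambda_\ell=(3/2)^\ell,\qquad M=160,\qquad A_0=(2000LM)^2,\qquad A=A_0B .
\]
We define a procedure $\Test(v,\theta,\rho,\ell,n)$ for a node $v$, integers $\ell,n\ge0$, a \emph{threshold} $0\le\theta\le\lambda_\ell$, and a \emph{precision} $0<\rho\le1/2$.
Its specification is as follows.
\begin{itemize}
\item It must accept if $V(v)\le\theta$.
\item It must reject if $y_C(v)>(1+\rho)\theta$ for some exploration tree $C$ at $v$ with at most $B^n$ nodes.
\end{itemize}
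A verdict is \emph{wrong} if it violates one of these requirements.
When neither applies, both verdicts are allowed, with any probabilities.

The procedure is the evaluation of the game in Alg.~\ref{alg:game} with time
\begin{equation}
\label{eq:tau}
\tau=\tau(\rho,\ell,n)=A^{\ell+1}\rho^{-1}\big(16\sqrt B\big)^n .
\end{equation}
A position of this game is a complete history of moves and call outcomes.
A win is represented as a move of the opponent with no option.
Reading a record is a call of duration $1$.
A recursive test with time $\tau'$ is called with confidence
\begin{equation}
\label{eq:r}
r=\lceil2\log(12\tau/\tau')\rceil .
\end{equation}

\begin{algorithm2e}[t]
\DontPrintSemicolon
$F\leftarrow(v)$; $s\leftarrow0$\;
\While{nobody has won}{
  \While(\tcp*[f]{a duel}){$F$ has at least two nodes}{
    let $u_1,u_2$ be the first two nodes of $F$\;
    \For(\tcp*[f]{a round}){$i=0,1,2,\dots$}{
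      \lIf{$\theta<\lambda_i$}{Refuter wins}
      $m\leftarrow\ell-i$\;
      Refuter chooses $j\in\{0\}\cup\{m,\dots,n-s\}$; $s\leftarrow s+j$\;
      call $\Test(u,\lambda_{i+1}/2,\,1/3,\,i,\,n-s)$ for $u=u_1$ and for $u=u_2$\;
      \lIf{one accepts}{let $u$ be the first accepted node and leave the loop}
    }
    $a\leftarrow\lambda_i/2$; $g\leftarrow\lambda_i/2$\;
    \While(\tcp*[f]{refinement}){$g>\rho\lambda_i/2$}{
      call $\Test(u,\,a+g/2,\,g/(4\lambda_i),\,i,\,n-s)$\;
      \lIf{it rejects}{$a\leftarrow a+g/4$}
      $g\leftarrow3g/4$\;
    }
    remove $u$ from $F$; $\theta\leftarrow\theta-a$\;
  }
  read the record of the only node $u$ of $F$\;
  \lIf{it is malformed or $\theta<\max(c(u),h(u))$}{Refuter wins}
  $\theta\leftarrow\theta-c(u)$\;
  \lIf{$u$ is an And leaf}{Prover wins}
  \lElseIf{$u$ is an Or leaf}{Refuter wins}
  \lElseIf{$u$ is an And node}{$F\leftarrow$ the children of $u$}
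  \lElse{Prover chooses a child $u'$ of $u$; $F\leftarrow(u')$}
}
\BlankLine
\caption{The threshold game. A play stops as soon as a player wins.}
\label{alg:game}
\end{algorithm2e}

Prover claims that the pending nodes $F$ can be proved at total cost at most $\theta$.
A duel finds a pending node that looks cheap, estimates its cost, and deducts the estimate.
Refuter controls the size $B^{n-s}$ of the exploration trees that the recursive tests must take into account.

We call $m$ the \emph{class} of a round, and we count the refinement as part of the last round of its duel.
Rounds of high class are frequent, so Refuter may only make large changes to $s$ there.
Their tests are also cheap, so a size that is too large by a factor $B^m$ does no harm.

It remains to give the weights.
A test of precision $\rho'$ in a round of class $m$ has \emph{mass} $\mu=2^{-m}\sqrt{\rho/\rho'}$.
Every other position has mass $\mu=2^{-\ell}$.
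If $s(x)$ is the value of $s$ on reaching $x$, we set
\begin{equation}
\label{eq:weight}
e(x)=\mu(x)\,64^{-s(x)}/M .
\end{equation}

The next lemma holds whatever the outcomes of the calls.
It shows in particular that the game is finite and that the recursion on $\ell$ is well founded.

\begin{lemma}
\label{lem:plays}
In every play, $\theta$ stays nonnegative, and all recursive tests have legal parameters with $i<\ell$ and $\rho/\rho'<8$.
For each $m\ge1$, Refuter chooses $j$ in fewer than $2\lambda_m$ rounds of class $m$.
The total mass of the play is at most $M$.
\end{lemma}

\begin{proof}
A price is deducted before the first duel, so $\theta<\lambda_\ell$ in every duel.
A round proceeds only if $\lambda_i\le\theta$, which gives $i<\ell$.
During refinement, $a+g$ starts at $\lambda_i$ and never increases.
Hence the thresholds of the calls are at most $\lambda_i$, and $\lambda_i/2\le a\le\lambda_i\le\theta$.
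The precisions used in a refinement start at $1/8$, decrease with ratio $3/4$, and exceed $\rho/8$.

A duel in which round $i$ proceeds either ends the play or lowers $\theta$ by at least $\lambda_i/2$.
The last such duel starts with $\theta\ge\lambda_i$.
So there are fewer than $2\lambda_\ell/\lambda_i=2\lambda_m$ of them.

Within one round, the numbers $\sqrt{\rho/\rho'}$ sum to at most
$2\sqrt{3/2}+\sqrt8/(1-\sqrt{3/4})<24$.
The tests therefore have total mass at most $\sum_{m\ge1}48\,(3/4)^m=144$.
The other positions are at most $\lambda_\ell+1$ reads, $\lambda_\ell$ choices of Prover, $6\lambda_\ell$ choices of Refuter, and one final position.
Their mass is at most $10\lambda_\ell2^{-\ell}\le10$.
\qed
\end{proof}

\subsection{Search Framework}

For positive integers $k$ and $t$, let $\Decide(k,t)$ be the test at the root with
\[
\theta=k,\qquad\rho=1/(2k),\qquad\ell=\lceil\log_{3/2}k\rceil,\qquad n=\lceil\log_Bt\rceil,
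\]
with confidence $3$, and with $B$ chosen to minimize~\eqref{eq:tau}.
It must accept if there is a proof of cost at most $k$.
It must reject if some exploration tree with at most $t$ nodes has root value at least $k+1$.

The procedure $\Build(k,t)$ grows a candidate proof from the root.
At an And node, it adds all children.
At an Or node, it selects one child by repeatedly halving the interval of candidates.
To halve an interval, it runs $\Decide(k,t)$ on the tree from which the second half, and all children discarded earlier, have been deleted.
It keeps the first half if the test accepts, and the second half otherwise.
Deleting children of Or nodes preserves admissibility, and a query to the restricted tree costs $O(1)$ queries to the original.

The procedure fails if the candidate exceeds cost $k$ or $k$ nodes, or if it contains an Or node with no child or more than $t$ children.
Otherwise it returns a proof.

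QMPS starts with $k=t=1$ and repeats the following.
\begin{enumerate}
\item Run $\Decide(k,t)$. If it rejects, increase $k$ by one.
\item If it accepts, run $\Build(k,t)$. Return the proof if one is found, and double $t$ otherwise.
\end{enumerate}
The $i$-th use of \Decide{} in the whole run is repeated $O(\log 2i)$ times, and the majority verdict is taken.

\section{Properties of QMPS}
\label{sec:properties}

\subsection{Correctness of the Tests}

We prove by induction on $\ell$ that a test with confidence $r$ gives a wrong verdict with probability at most $2^{-r}$.
In the next two propositions, we assume this for all smaller levels.
The assumption is empty for $\ell=0$.

Both strategies below keep the true record at each read, and all outcomes without a wrong verdict at each test.
By~\eqref{eq:r}, the omitted probability at a test $x$ is at most $(\tau'/12\tau)^2\le(d(x)/12\tau)^2$.
Both strategies are therefore $\tau$-accurate.

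\begin{proposition}
\label{prop:prover}
If $V(v)\le\theta$, then Prover has a $\tau$-accurate strategy $S$ with $\sum_{x\in S}p(x)e(x)\le2$.
\end{proposition}

\begin{proof}
Prover always chooses a child that minimizes $V$.
We check that she maintains $\sum_{u\in F}V(u)\le\theta$ and never loses.

At the start of round $i$, both $V(u_1)$ and $V(u_2)$ are at least $\lambda_i/2$.
For $i=0$ this holds because prices are at least $1$.
For $i>0$ it holds because both nodes were rejected in the previous round.
Thus $\theta\ge\lambda_i$ and the round proceeds.
During refinement, $a\le V(u)$ holds initially, and $a$ increases only after a rejection, which implies $V(u)>a+g/2$.
So removing $u$ and deducting $a$ preserves the invariant.
At a read, we have $\max(c(u),h(u))\le V(u)\le\theta$, and $u$ is not an Or leaf.
The equation $V(u)=[V]_u$ then preserves the invariant.

For $x\in S$, let $\Phi(x)$ be the sum of $pe$ over the subtree of $S$ at $x$, with the probabilities $p$ computed from $x$ onwards.
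We show $\Phi(x)\le2\cdot64^{-s}$, where $s=s(x)$, by downward induction on $s$.

Consider the positions reached from $x$ when Refuter always chooses $j=0$.
They branch only at calls, so they form a random play, stopped at omitted outcomes.
By Lemma~\ref{lem:plays} and~\eqref{eq:weight}, they contribute at most $64^{-s}$.
By induction, the other options in a round of class $m$ of this play contribute at most
$\sum_{j\ge m}2\cdot64^{-s-j}\le4\cdot64^{-s-m}$.
There are no such options when $s=n$.
Hence
\[
\Phi(x)\le64^{-s}\Big(1+\sum_{m\ge1}2\lambda_m\cdot4\cdot64^{-m}\Big)<2\cdot64^{-s}.
\]
At the root we have $s=0$.
\qed
\end{proof}

\begin{proposition}
\label{prop:refuter}
Suppose that an exploration tree $C$ at $v$ has at most $B^n$ nodes and satisfies $y_C(v)>(1+\rho)\theta$.
Then Refuter has a $\tau$-accurate strategy $S$ with $\sum_{x\in S}p(x)d(x)^2/e(x)\le\tau^2/400$.
\end{proposition}

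\begin{proof}
Write $y=y_C$.
Let $C_u$ be the subtree of $C$ at $u$, and let $N=\sum_{u\in F}|C_u|$.
Refuter maintains
\begin{equation}
\label{eq:inv}
F\subseteq C,\qquad\sum_{u\in F}y(u)>(1+\rho)\theta,\qquad1\le N\le B^{n-s}.
\end{equation}
He always chooses the largest permitted $j$ with $N\le B^{n-s-j}$.
Consequently, at every test in a round of class $m$,
\begin{equation}
\label{eq:tight}
N>B^{n-s-m}.
\end{equation}

\emph{The invariant.}
Each pending node has $|C_u|\le B^{n-s}$.
So if a test with threshold $\theta'$ and precision $\rho'$ accepts $u$, and this verdict is not wrong, then $y(u)\le(1+\rho')\theta'$.
The node selected in a duel therefore has $y(u)\le\frac43\lambda_{i+1}/2=\lambda_i=a+g$.

Refinement preserves $y(u)\le a+g$.
Indeed, a rejection leaves $a+g$ unchanged, and an acceptance gives
\[
y(u)\le\Big(1+\frac g{4\lambda_i}\Big)\Big(a+\frac g2\Big)\le a+\frac{3g}4 .
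\]
At the end, $y(u)\le a+\rho\lambda_i/2\le(1+\rho)a$.
Removing $u$ and deducting $a$ thus preserves~\eqref{eq:inv}.

Now consider the read of a node $u$.
If $u$ is a tip, then $h(u)=y(u)>\theta$ and Refuter wins.
If $u$ is expanded and passes the threshold check, then
\[
y(u)-c(u)>(1+\rho)(\theta-c(u))\ge0 .
\]
So $u$ is not an And leaf.
If $u$ has children, the equation $y(u)=[y]_u$ gives~\eqref{eq:inv} for the new list $F$, whichever child Prover may choose.
Refuter therefore never loses.

\emph{Summing over the strategy.}
The number $N$ never increases along a play.
At a move of Prover, its values at the children sum to at most its current value.
At a call, the probabilities of the children sum to at most $1$, and a move of Refuter has one child in $S$.
By induction from the leaves, the sum of $p\mu N$ over the subtree of $S$ at $x$, with $p$ computed from $x$, is at most $N(x)$ times the largest mass of a play from $x$.
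Lemma~\ref{lem:plays} gives
\begin{equation}
\label{eq:sum}
\sum_{x\in S}p(x)\mu(x)N(x)\le MB^n .
\end{equation}
It now suffices to show, for every $x\in S$, that
\begin{equation}
\label{eq:local}
\frac{d(x)}\tau\le\frac{\mu(x)\,8^{-s(x)}}{20M}\sqrt{\frac{N(x)}{B^n}} .
\end{equation}
Indeed, \eqref{eq:weight} and~\eqref{eq:local} give $d^2/e\le\tau^2\mu N/(400MB^n)$, and~\eqref{eq:sum} concludes.

\emph{The local bound.}
If $x$ is not a test, then $d=1$, $\mu=2^{-\ell}$ and $N\ge1$.
In this case~\eqref{eq:local} follows from $\tau\ge A^{\ell+1}16^nB^{n/2}$, since $A\ge20M$ and $s\le n$.

Let $x$ be a test of class $m$, and put $\kappa=\rho/\rho'<8$.
Then
\[
\tau'/\tau=\kappa A^{-m}\big(16\sqrt B\big)^{-s},\qquad d\le Lr\tau',\qquad\mu=2^{-m}\sqrt\kappa .
\]
In view of~\eqref{eq:tight}, inequality~\eqref{eq:local} follows from
\begin{equation}
\label{eq:const}
r\sqrt\kappa\;2^{-m-s}\big(4\sqrt B/A\big)^m\le\frac1{20LM}.
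\end{equation}
Since $16\sqrt B\le A$, definition~\eqref{eq:r} gives
\[
r\le1+2\log(12/\kappa)+2(m+s)\log A\le5\,(m+s)\log(16/\kappa)\log A .
\]
We also have
\[
\sqrt\kappa\log(16/\kappa)\le5,\qquad(m+s)2^{-m-s}\le\tfrac12,\qquad\log A\le2\sqrt A,
\]
and $(4\sqrt B/A)^m\le4/\sqrt{A_0A}$ because $m\ge1$.
The left side of~\eqref{eq:const} is thus at most $100/\sqrt{A_0}=1/(20LM)$.
\qed
\end{proof}

Propositions~\ref{prop:walk}, \ref{prop:prover} and~\ref{prop:refuter} complete the induction.

\begin{theorem}
\label{thm:test}
On every And/Or tree with positive integer prices and an admissible heuristic, a test with confidence $r$ gives a wrong verdict with probability at most $2^{-r}$.
\end{theorem}

\subsection{Minimality and Running Time}

A step of the walk advances different recursive calls in superposition.
We first check that such a step has a small circuit.

\begin{proposition}
\label{prop:cost}
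$\Decide(k,t)$ can be implemented with error at most $1/4$ and, for every $\eps\in(0,1]$, with at most $(2k)^{O(1/\eps)}t^{1/2+\eps}$ queries.
The number of gates is at most this bound times a polynomial in $k$, $w$ and $\log 2t$.
The number of qubits is polynomial in the same parameters.
\end{proposition}

\begin{proof}
We have $\ell=O(\log2k)$ and $B^n\le Bt$.
For $B=4^{\lceil2/\eps\rceil}$ we also have $16^n\le16t^\eps$.
The minimal value of~\eqref{eq:tau} is therefore at most $(2k)^{O(1/\eps)}t^{1/2+\eps}$, and in particular $\log\tau=O(\log2kt)$.

Nested tests have smaller time than their callers.
Their precision drops by less than a factor $8$ per level.
Their addresses have $O(\sum_{i\le\ell}\lambda_i)=O(k)$ entries.
So every parameter, counter and record in the recursion has at most $Z$ bits, where $Z$ is polynomial in $k$, $w$ and $\log2t$.
Every confidence is also at most $Z$.

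\emph{Space.}
Let $R(\ell,\rho)$ bound the register size of a test.
A basis state of the walk consists of the moves and outcomes of a partial play, a chain index, and the register of the current call.
A play has $O(\lambda_\ell)$ positions other than tests.
The tests of one round satisfy $\sum1/\rho'\le6+32/\rho\le35/\rho$.
Suppose inductively that $R(i,\rho')\le Z'256^i/\rho'$ for $i<\ell$.
Then Lemma~\ref{lem:plays} gives
\[
R(\ell,\rho)\le O(\lambda_\ell Z)+\sum_{m\ge1}2\lambda_m\frac{35}\rho Z'256^{\ell-m}\le Z'256^\ell/\rho
\]
for a suitable $Z'=O(Z)$.
At the top level this is polynomial in $k$ and $Z$.

\emph{Steps.}
Call the \emph{selector} of level $\ell$ the following unitary.
Controlled on the parameters of a test of level at most $\ell$, on an index, and on a direction bit, it applies the indicated step of that test or its inverse.
A step is either a controlled $W^{\pm1}$ or a query-free operation with a polynomial-size circuit, such as preparing a counter or recording a verdict.

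To apply $2\Pi_j-I$, we replay the stored history reversibly.
This determines the current joint, its weights, and the parameters of its call.
At a joint inside a chain, the reflection is $(f,f')\mapsto(U_i^\dagger f',U_if)$.
It takes $O(1)$ queries or uses of the selector of level $\ell-1$.

At any other joint, the reflection needs no query.
Up to sign, it is the reflection about one explicit vector, or a direct sum over $z$ of such reflections in dimension two.
At a move of Prover, this vector is constant on the children.
In the remaining cases, it has at most $n+2$ nonzero entries.
These reflections have polynomial-size circuits.

The selector of level $\ell$ thus uses $O(1)$ selectors of level $\ell-1$, $O(1)$ queries, and polynomially many other gates and reusable ancillas.
Unrolling the recursion costs a factor $2^{O(\ell)}=(2k)^{O(1)}$ for each of the $O(\tau)$ steps.
Finally, we approximate each rotation to an error inversely proportional to the total gate count.
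This adds a polylogarithmic factor and raises the error from $1/8$ to at most $1/4$.
\qed
\end{proof}

\begin{proposition}
\label{prop:search}
Suppose that $K<\infty$ and that no use of \Decide{} gives a wrong verdict.
Then QMPS returns a proof of cost $K$, and $k\le K$ and $t<2T$ throughout the run.
\end{proposition}

\begin{proof}
On the unrestricted tree, $\Decide(K,t)$ accepts.
Hence $k\le K$, and any returned proof is minimal.
It remains to show that once $t\ge T$, the algorithm finishes without doubling $t$ again.

Let $C$ be an exploration tree that realizes $T$.
Its root value is $K$.
The test in step~1 therefore rejects until $k=K$, and then $\Build(K,t)$ is run.

Consider a restricted tree that has no proof of cost $K$, and restrict $C$ in the same way.
The open partial proofs that remain have estimate above $K$ by the choice of $C$.
The others are proofs in the restricted tree, so they also cost more than $K$.
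By integrality, the restricted exploration tree has root value at least $K+1$, and the test rejects.

Each test in \Build{} thus accepts exactly when a proof of cost $K$ remains.
It follows that the candidate always extends to a minimal proof.
By admissibility, the part of a minimal proof that lies in $C$ has estimate at most $K$, so it contains no tip.
All nodes of the candidate are therefore expanded in $C$ and have at most $T$ children.
None of the failure conditions occurs.
\qed
\end{proof}

The majority vote makes the $i$-th use of \Decide{} wrong with probability at most $1/(20i^2)$, and these probabilities sum to less than $1/10$.
If none is wrong, there are $O(K\log^22T)$ uses.
The logarithmic factors are absorbed by applying Proposition~\ref{prop:cost} with $\eps/2$.
We have proved our main result.

\begin{theorem}
\label{thm:main}
Consider an And/Or tree with positive integer prices, an admissible heuristic, and minimal proof cost $K<\infty$.
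With probability at least $9/10$, QMPS returns a proof of cost $K$ within
\[
(2K)^{O(1/\eps)}\,T^{1/2+\eps}
\]
queries, for every $\eps\in(0,1]$, where the implied constant is absolute.
In that event, the number of gates is at most this bound times a polynomial in $K$, $w$ and $\log2T$, and the number of qubits is polynomial in the same parameters.
The algorithm is not given $K$, $T$ or $\eps$.
\end{theorem}

For $T\ge2K$, the best choice of $\eps$ gives $\sqrt T\cdot2^{O(\sqrt{\log(2K)\log T})}$ queries.

QMPS only ever returns genuine proofs.
For a model checking problem, we can therefore run it on both trees of Sect.~\ref{sec:mc}, alternating their queries, until one run returns.

\begin{corollary}
Consider an MMLK model checking problem with positive integer prices on atoms, conjunctions and boxes, and with admissible heuristics.
A minimal proof or a minimal disproof, whichever exists, can be found with probability at least $9/10$ within the query bound of Theorem~\ref{thm:main}.
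Here $K$ and $T$ refer to the tree whose claim is true.
\end{corollary}

\subsection{Near-Optimality of the Algorithm}

We compare QMPS with algorithms that treat the tree as a black box.
Like the purely exploratory algorithms of~\cite{Saffidine}, they cannot rely on logical reasoning about the formula or on knowledge of the game.

\begin{definition}
A \emph{solver} is a randomized or quantum query algorithm that outputs $K$ with probability at least $9/10$ on every And/Or tree with a consistent heuristic and $K<\infty$.
It \emph{uses $Q$ queries} on a given tree if, with probability at least $9/10$, it outputs $K$ within $Q$ queries.
\end{definition}

A solver may be tailored to be fast on one particular tree.
The next proof combines Nisan's argument relating certificates to block sensitivity~\cite{Nisan} with the hybrid method~\cite{BBBV}.

\begin{proposition}
\label{prop:lower}
Consider a tree with a consistent heuristic, $K<\infty$, and at most $b$ children per node, where $b\ge1$.
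Put $X=(T_0-1)/(bK^2)$.
On this tree, every randomized solver uses at least $\frac45X$ queries, and every quantum solver uses at least $\frac25\sqrt X$ queries.
\end{proposition}

\begin{proof}
Start with the exploration tree whose only node is the root, marked as a tip.
As long as there is a partial proof of estimate less than $K$, choose one and expand all its tips.
Let $\pi_1,\dots,\pi_J$ be the partial proofs chosen.
Each is open and has fewer than $K$ nodes.
Only nodes of depth less than $K$ are expanded, so the process stops.
The final tree has at least $T_0$ nodes, and each stage adds at most $bK$ nodes.
Hence $J/K\ge X$.

For each $j$, modify the input by turning every tip $u$ of $\pi_j$ into an And leaf of price $h(u)$.
The heuristic remains consistent, and $\pi_j$ becomes a proof of cost less than $K$.
The modification affects only addresses that have a tip of $\pi_j$ as a prefix.
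A node is a tip of at most one $\pi_j$, and it then has depth less than $K$.
So each address is affected by at most $K$ modifications.

Suppose that a solver uses $Q$ queries on the original tree, and stop it after $Q$ queries.
It outputs the original value $K$ with probability at least $9/10$ on that tree, and at most $1/10$ on each modified tree.

A randomized solver, run on the original tree, must therefore query an address affected by modification $j$ with probability at least $4/5$.
Summing over $j$ gives $KQ\ge4J/5$.

For a quantum solver, defer all measurements.
Let $\omega_{ij}$ be the squared amplitude of query $i$, in the run on the original tree, on the addresses affected by modification $j$.
Replacing the oracle one query at a time shows that the two final states are at distance at most $2\sum_i\sqrt{\omega_{ij}}$.
This distance is at least $4/5$.
Since $\sum_j\omega_{ij}\le K$, summing over $j$ and applying the Cauchy--Schwarz inequality gives $2Q\sqrt{JK}\ge4J/5$.
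\qed
\end{proof}

\begin{lemma}
\label{lem:ties}
If the heuristic is strictly consistent and nodes have at most $b$ children, then $T\le(b+1)T_0$.
\end{lemma}

\begin{proof}
Expand all tips of an exploration tree that realizes $T_0$.
An open partial proof in the new tree extends an open partial proof in the old one.
By consistency, none of the expansions lowers its estimate.
At least one of them expands a node that has a child, and this raises the estimate strictly.
\qed
\end{proof}

Every solver makes at least one query.
Proposition~\ref{prop:lower}, Lemma~\ref{lem:ties} and Theorem~\ref{thm:main} now yield the comparison.

\begin{theorem}
\label{thm:optimal}
Consider any tree with positive integer prices, $K<\infty$, at most $b$ children per node, and a strictly consistent heuristic, for instance $h=1$.
Suppose that on this tree some randomized solver uses $R$ queries and some quantum solver uses $Q$ queries.
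Then
\[
R=\Omega\big(T/(bK)^2\big)\qquad\text{and}\qquad Q=\Omega\big(\sqrt T/(bK)\big).
\]
Consequently, for every $\eps\in(0,1]$, QMPS uses at most
\[
(2K)^{O(1/\eps)}\,b^{1+2\eps}\min\big(R^{1/2+\eps},\,Q^{1+2\eps}\big)
\]
queries on this tree.
\end{theorem}

Strictness is needed only because finding a proof among many ties can be harder than excluding cheaper ones.
For any admissible heuristic and $K\ge2$, the test $\Decide(K-1,T_0)$ already confirms that a given proof of cost $K$ is minimal.

\section{Conclusion and Discussion}

We have shown that the exploration behind a minimal proof admits a near-quadratic quantum speedup when prices are positive integers and $K=T^{o(1)}$.
With bounded branching and a strictly consistent heuristic, no black-box solver does substantially better on any such instance.

Some polynomial dependence on $K$ is unavoidable.
Take unit prices and an And root with $n$ Or children, each having one true leaf and one false leaf.
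Both $K$ and $T$ are $\Theta(n)$.
The proof determines $n$ independent bits, and hence their parity, so finding it takes $\Omega(n)=\Omega(\sqrt{KT})$ queries~\cite{BBCMW}.
Our exponent of $K$ is large and we have not tried to reduce it.
We do not know whether the factor $T^\eps$ can be removed while the dependence on $K$ stays polynomial.

The result concerns the cost of a proof as a tree, and it does not extend to charging only once for a state that is reached twice.
Suppose that records also name their states.
Take unit prices and an And root with two Or children, each having $n$ true leaves.
The minimal shared cost is $4$ if the two lists of leaves have a state in common, and $5$ otherwise.
Element distinctness reduces to this question by splitting a list at random, so it needs $\Omega(n^{2/3})$ queries~\cite{AS}, although the whole tree has $O(n)$ nodes.
The best speedup in the presence of such transpositions remains to be determined.

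Finally, MPS allows arbitrary increasing cost aggregators, whereas our recursion uses sums to make the estimated children cheap.
It would be useful to know which other aggregators admit a similar bound, and whether large prices can be handled in time polynomial in their bit length and in the number of nodes of a proof, times $T^{1/2+\eps}$.

\end{document}
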